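\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\LD}{\mathcal{L}_D}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sources with the Maximum Minimum Expected Length: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix integers $D,n\geq 2$, and let $D^m$ be the least power of $D$ that is at least $n$. For a probability mass function $P$ with $n$ positive entries, let $\LD(P)$ be the minimum expected length of a $D$-ary prefix code. We find all the maximizers of $\LD$ by a short argument from Kraft's inequality. Put $s=D^m-n$. If $s\leq D-2$, the maximizers are the distributions whose $D-s$ lowest probabilities add up to at least the highest one. Otherwise, only the uniform distribution is a maximizer. For $s=0$ and for $s\geq D-1$ this is a theorem of Manickam, first proved through the structure of Huffman trees. For $1\leq s\leq D-2$, which requires $D\geq 3$, the uniqueness asserted in that theorem is false, and our result corrects it.
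\end{abstract}

\section{Introduction to the Problem}
Among all sources with a given number of symbols, which are the most expensive to encode with a prefix code? This paper gives an elementary answer.

We first fix the notation. Throughout, $D\geq2$ is the size of the code alphabet and $n\geq 2$ is the number of source symbols (for $n=1$ there is only one source). Let $\Pn$ be the set of probability mass functions (PMFs) $P=(p_1,\ldots,p_n)$ with positive entries. We always index the entries so that $p_1\geq\cdots\geq p_n$, and we write $U_n$ for the uniform PMF. A \emph{prefix code} gives each symbol a word over the code alphabet, with no symbol's word being a prefix of another's. If the words have lengths $l_1,\ldots,l_n$, the code has \emph{expected length} $\sum_i p_il_i$. The least possible expected length is denoted by $\LD(P)$. Following \cite{Manickam}, a PMF that maximizes $\LD$ over $\Pn$ is a \emph{point of maximum}.

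Huffman's algorithm \cite{Huffman} computes $\LD(P)$. Hwang \cite{Hwang} proved that $\LD$ is Schur-concave, which makes $U_n$ a point of maximum. For $n$ a power of $D$, Geckinli \cite{Geckinli} showed that the fixed-length code is a Huffman code exactly when the $D$ lowest probabilities add up to at least $p_1$. (We quote these two results as reported in \cite{Manickam}.) Manickam \cite[Theorem~3]{Manickam} then stated a full characterization: Geckinli's condition describes the points of maximum when $n$ is a power of $D$, and $U_n$ is the only one for every other $n$.

The proof in \cite{Manickam} establishes a $D$-ary form of Gallager's sibling property \cite{Gallager} and derives Geckinli's result from it by induction. It then finds a Huffman tree for $U_n$, applies Hwang's inequalities, and shows that every optimal code has the lengths of some Huffman code. More recently, Congero and Zeger \cite{CZ} characterized all optimal binary prefix codes. Their theorem gives another route to Geckinli's condition for $D=2$, but its proof also passes through the sibling property and the optimality of Huffman codes.

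Our proof uses none of these results. Its main step is to lengthen one short word and shorten a few long ones, chosen arbitrarily, each by one letter. It also shows that the statement in \cite{Manickam} has to be changed when $n$ falls short of a power of $D$ by one of $1,\ldots,D-2$. Theorem~\ref{thm:main} proves that statement in every case where it is true, and gives the correct answer in the others.

The only fact about codes that we need is Kraft's inequality, which the next section recalls.

\section{Codeword Lengths}
\subsection{Kraft's Inequality}
The following theorem is due to Kraft \cite{Kraft}; see also \cite[Theorem~5.2.1]{CT}. We include the usual proof.

\begin{thm}\label{thm:kraft}
Positive integers $l_1,\ldots,l_n$ are the word lengths of a $D$-ary prefix code iff $\sum_i D^{-l_i}\leq 1$.
\end{thm}
\begin{proof}
Assume $l_1\leq\cdots\leq l_n$. In a prefix code, the $i$th word has $D^{l_n-l_i}$ extensions of length $l_n$, and these sets of extensions are disjoint. This gives the inequality. Conversely, if the inequality holds, choose the words in order. The first $j-1$ words rule out $\sum_{i<j}D^{l_j-l_i}<D^{l_j}$ words of length $l_j$, so a $j$th word is available.
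\end{proof}

\subsection{Comparison with the Fixed-Length Code}
Define the integers $m\geq1$ and $s\geq 0$ by
\[
D^{m-1}<n\leq D^m,\qquad s=D^m-n.
\]
Multiplying Kraft's inequality by $D^m$ and subtracting $n$ turns it into
\begin{equation}\label{eq:budget}
\sum_{i=1}^n\bigl(D^{m-l_i}-1\bigr)\leq s.
\end{equation}
Call an integer sequence $(l_1,\ldots,l_n)$, not necessarily sorted, \emph{feasible} if it satisfies (\ref{eq:budget}). Its entries are then positive, because $n\geq2$ forces each $D^{-l_i}$ to be less than $1$. By Theorem~\ref{thm:kraft}, $\LD(P)$ is the minimum of $\sum_ip_il_i$ over the feasible sequences.

We call $D^{m-l_i}-1$ the \emph{charge} of the entry $l_i$. An entry equal to $m$ has charge $0$. A \emph{short} entry ($l_i<m$) has charge at least $D-1$. A \emph{long} entry ($l_i>m$) has charge strictly between $-1$ and $0$.

\section{Points of Maximum}
We begin with the case in which $s$ is less than the charge of a single short entry, and decide when the fixed-length code can be beaten.

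\begin{lemma}\label{lemma:exchange}
Suppose $s\leq D-2$, and put $r=D-s$. A PMF $P\in\Pn$ satisfies $\LD(P)\geq m$ iff
\begin{equation}\label{eq:condition}
\sum_{i=n-r+1}^{n}p_i\geq p_1.
\end{equation}
\end{lemma}
\begin{proof}
Note that $2\leq r\leq D$ and $r=n-(D^m-D)\leq n$. Let $q$ be the sum in (\ref{eq:condition}).

Suppose $q<p_1$, so that $r<n$. Give length $m-1$ to the first symbol, $m+1$ to the last $r$ symbols, and $m$ to the rest. The total charge is
\[
(D-1)+r\Bigl(\frac1D-1\Bigr)=s-1+\frac rD\leq s.
\]
Hence $\LD(P)\leq m-p_1+q<m$.

Now suppose $q\geq p_1$. Take a feasible sequence with a short entry $l_j$, and let $b$ be its number of long entries. The charge of $l_j$ alone exceeds $s$, so $b\geq1$. Then (\ref{eq:budget}) gives the strict inequality $D-1-b<s$, that is, $b\geq r$.

\emph{Add $1$ to $l_j$, and subtract $1$ from each of any $r$ long entries.} The charge of $l_j$ falls by
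\[
(D-1)D^{m-l_j-1}\geq D-1,
\]
while the charge of each chosen long entry $l_i$ rises by
\[
(D-1)D^{m-l_i}\leq (D-1)/D.
\]
Since $r\leq D$, the new sequence is feasible. Any $r$ of the probabilities add up to at least $q$, so the change in expected length is at most $p_j-q\leq p_1-q\leq0$.

This step reduces $\sum_i|l_i-m|$. Repeating it therefore takes any feasible sequence to one with no short entry, without increasing the expected length. The final expected length is at least $m$, and hence so was the initial one.
\end{proof}

Next we find the maximum value of $\LD$, with no restriction on $s$. Put
\[
k=\Bigl\lfloor\frac{s}{D-1}\Bigr\rfloor .
\]
From $D^m<Dn$ we get $s<(D-1)n$, so $0\leq k<n$.

\begin{lemma}\label{lemma:value}
For every $P\in\Pn$,
\begin{equation}\label{eq:chain}
\LD(P)\leq m-\sum_{i=1}^kp_i\leq m-\frac kn\leq\LD(U_n).
\end{equation}
\end{lemma}
\begin{proof}
The sequence with $k$ entries $m-1$ followed by $n-k$ entries $m$ has total charge $k(D-1)\leq s$. This gives the first inequality. The second holds because the $k$ highest probabilities add up to at least $k/n$.

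For the third, we use $(D-1)x\leq D^x-1$, valid for every integer $x$. (For $x\geq0$ this is Bernoulli's inequality, and for $x<0$ the left side is at most $-1$.) With (\ref{eq:budget}), it shows that every feasible sequence has $(D-1)\sum_i(m-l_i)\leq s$. The integer $\sum_i(m-l_i)$ is thus at most $k$, which says that $\frac1n\sum_il_i\geq m-k/n$.
\end{proof}

The two lemmas give the characterization.

\begin{thm}\label{thm:main}
Let $D,n\geq2$, $D^{m-1}<n\leq D^m$ and $s=D^m-n$.

i) If $s\leq D-2$, and in particular if $n$ is a power of $D$, then $P\in\Pn$ is a point of maximum iff its $D-s$ lowest probabilities add up to at least its highest probability.

ii) If $s\geq D-1$, then $U_n$ is the only point of maximum.
\end{thm}
\begin{proof}
By Lemma~\ref{lemma:value}, the maximum of $\LD$ is $m-k/n$, and $U_n$ attains it.

i) Here $k=0$, so the maximum is $m$. Apply Lemma~\ref{lemma:exchange}.

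ii) Here $1\leq k<n$. By (\ref{eq:chain}), a point of maximum has $p_1+\cdots+p_k=k/n$. Therefore
\[
\frac1n=\frac1k\sum_{i\leq k}p_i\geq p_k\geq\frac1{n-k}\sum_{i>k}p_i=\frac1n.
\]
Both inequalities are equalities. As the $p_i$ are sorted, all of them equal $p_k$.
\end{proof}

\begin{remark}
For $s=0$ and for $s\geq D-1$, Theorem~\ref{thm:main} agrees with \cite[Theorem~3]{Manickam}. These cases cover all $n\geq 2$ when $D=2$. For $1\leq s\leq D-2$, that theorem asserts that $U_n$ is the only point of maximum. This fails for every such $n$: since $r\geq2$, condition (\ref{eq:condition}) holds for all PMFs close enough to $U_n$. For example, with $D=3$ and $n=8$, both $U_8$ and $(2,1,1,1,1,1,1,1)/9$ attain the maximum value $2$.

The gap is in the proof of \cite[Lemma~2(ii)]{Manickam}, which picks an index at which the optimal lengths for $U_n$ increase by one. When $s\leq D-2$ those lengths are all equal, and there is no such index.
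\end{remark}

\begin{remark}
The ingredients have precedents. The first two inequalities of (\ref{eq:chain}) are the two-length case of Hwang's argument, which is also how \cite{Manickam} obtains uniqueness. The optimal lengths for $U_n$ are classical (see \cite{Geckinli,Manickam}), and bounding them through Kraft's inequality is a standard convexity argument. The number $r$ is the size of the first merge in Huffman's algorithm. Exchanges of lengths that respect Kraft's inequality appear, for binary codes, in Parker and Ram \cite{PR} and in the necessity half of \cite[Theorem~1.1]{CZ}. The simplification here comes from the count $b\geq r$ in Lemma~\ref{lemma:exchange}, together with the fact that any $r$ long words will serve. They need not be siblings or have equal lengths, and the code need not be optimal.
\end{remark}

\section{Concluding Remarks}
For all $D,n\geq2$, the points of maximum follow from Kraft's inequality, Bernoulli's inequality and one exchange of lengths, with no use of Huffman's algorithm or of code trees. Non-uniform points of maximum exist exactly when the shortest fixed-length code leaves fewer than $D-1$ words unused, which is too few to shorten one codeword without lengthening others.

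\end{document}
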